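# A Jung Theorem for Version Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable case, unlabeled data lets a learner replace the worst-case guarantee of empirical risk minimization, which is the diameter of the version space, by the radius of the version space. If the center has to be a consistent classifier, the two may coincide. We show that for classes of finite dimension the radius is strictly smaller once the center may be any randomized classifier, and we determine how small the gain can be. With $K$ labels and a disagreement class of VC dimension $D$, the radius is at most $1-\frac14K^{-D}$ times the diameter. The ratio $1-K^{-D}$ is attained whenever $K$ is a prime power.

For binary classes of VC dimension $V$, the worst-case gain is $2^{-V-O(\sqrt{V\log V})}$. For an individual class it is polynomially related to the inverse of the statistical query dimension. For linear classifiers it is inverse polynomial in the dimension, but it can be smaller than in any normed space of that dimension. A nearly optimal center can be found from a finite unlabeled sample as a mixture of voting classifiers.

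## 1 Introduction

Let $\mathcal X$ be an instance space with a distribution $P_X$, and let $\mathcal Y$ be a set of $K\ge2$ labels. The *disagreement probability* of two classifiers is $d(f,g)=\mathbb P(f(X)\ne g(X))$. In the *realizable case*, the labels are produced by an unknown target $f_0$ in a known class $F$, so the generalization error of $f$ is $\epsilon(f)=d(f,f_0)$. A labeled sample confines the target to the *version space* $F_0\subseteq F$ of consistent classifiers. Empirical risk minimization (ERM) may return any member of $F_0$. Hence the smallest bound for ERM that holds for every consistent target is
$$\operatorname{diam}(F_0)=\sup_{f,g\in F_0}d(f,g).$$

Kääriäinen [1] observed that unlabeled data reveals $d$, so that a semi-supervised learner can move to the center of $F_0$. By his Theorem 4, this may halve the bound for ERM, but it may also gain nothing. The center in that theorem is a member of $F_0$. The second half of the same paper, however, works with randomized and voting classifiers in the same metric space, and the learner is free to look for a center among these. We therefore define the *radius* and, when the diameter is positive, the *gain* by
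$$\operatorname{rad}(F_0)=\inf_c\sup_{g\in F_0}d(c,g),\qquad \operatorname{gain}(F_0)=1-\frac{\operatorname{rad}(F_0)}{\operatorname{diam}(F_0)},$$
where $c$ ranges over all randomized classifiers. The radius is the smallest error that can be guaranteed against all consistent targets. Our question is whether the gain is always positive, and how small it can be.

We answer in terms of the parameter used in Corollary 1 of [1], the VC dimension $D$ of the *disagreement class* $\{\{x: f(x)\ne g(x)\}\mid f,g\in F_0\}$. The gain is at least $\frac14K^{-D}$ for every distribution (Theorem 1). For prime powers $K$ this is optimal up to the factor $4$ (Theorem 2). Theorem 3 turns the inequality into a bound that can be evaluated on a finite unlabeled sample.

For two labels we also identify the obstacle to a large gain, namely the presence of many nearly uncorrelated classifiers (Theorem 4). This leads to the exact exponential rate in terms of the ordinary VC dimension (Theorem 5). It also shows that the worst-case gain for linear classifiers in $\mathbb R^s$ lies between the orders $s^{-2}$ and $s^{-1.06}$ (Theorem 6).

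Comparisons of radius and diameter go back to Jung's theorem for Euclidean space [2]. Bohnenblust [3] proved that the ratio is at most $s/(s+1)$ in every normed space of dimension $s$. Dol'nikov [4] showed that $\ell_1^s$ attains this value when a Hadamard matrix of order $s+1$ exists. The metric $d$ is an $L_1$ metric, and even threshold classifiers span a space of infinite dimension, so these results give no positive gain in our setting. To our knowledge, the ratio has not been bounded before in terms of a learning-theoretic dimension. The radius of a set in Hamming space and its linear relaxation are studied in [5], and randomized minimax predictors based on unlabeled data in [6].

Our proofs borrow several ideas. Counting collisions on randomly chosen points is the method by which Gottlieb, Kontorovich, and Mossel [7] sharpened Haussler's packing bound [8] for nearly orthogonal classes. We use it in Section 3 with a reweighted distribution. In terms of the VC dimension $V$ that method gives the base $4^V$, so Section 4.2 needs a different argument. The statistical query dimension is due to Blum et al. [9]. The lower bound for linear classifiers rests on Forster's theorem [10], which Sherstov [11] used to bound their statistical query dimension. The example for linear classifiers adapts a tensor power construction for sign rank [12]. The algorithm is an instance of solving a game by multiplicative weights [13].

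## 2 Randomized Centers

A randomized classifier $c$ predicts $y$ at $x$ with probability $c(y\mid x)$, so $d(c,g)=\mathbb E[1-c(g(X)\mid X)]$ for deterministic $g$. The triangle inequality gives $\operatorname{gain}(F_0)\le1/2$. Throughout, we write $\Delta=\operatorname{diam}(F_0)$, assume $\Delta>0$ and $D<\infty$, and make the usual measurability assumptions. Note that $\Delta>0$ implies $D\ge1$.

A positive gain requires both randomizing and leaving $F_0$. If $\mathcal X$ is a single point, no deterministic center gains anything. If $F_0$ consists of the indicators of $N$ equally likely points, then $D\le2$, but every mixture of members of $F_0$ is at distance at least $(1-1/N)\Delta$ from one of them.

A *prior* is a finitely supported distribution $\mu$ on $F_0$. It assigns the label $y$ at $x$ the probability $p_x(y)=\mu\{f: f(x)=y\}$, and its *voting classifier* predicts a most likely label. Let
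$$R(\mu)=\mathbb E\big[1-\max_y p_X(y)\big].$$
This is the distance between the Gibbs classifier of $\mu$ and its voting classifier, which appears in [1] as the price of derandomization. The radius turns out to be the largest such price.

To see this we need the $\epsilon$-net theorem [14]. For a class of sets of VC dimension $D$, and for $m\ge D$ and $\alpha m\ge8$, the probability that $m$ independent points miss some set of measure greater than $\alpha$ is at most
$$2(2em/D)^D\,2^{-\alpha m/2}.\tag{1}$$

**Lemma 1.** $\operatorname{rad}(F_0)=\sup_\mu R(\mu)$.

*Proof.* For all $c$ and $\mu$, we have $\sup_g d(c,g)\ge\mathbb E_{g\sim\mu}d(c,g)\ge R(\mu)$.

Conversely, fix $\alpha>0$. By (1), some finite set meets every disagreement set of measure greater than $\alpha$. Choose one member of $F_0$ for each labeling that $F_0$ induces on this set. The result is a finite $G\subseteq F_0$ such that every member of $F_0$ is within $\alpha$ of $G$. The members of $G$ split $\mathcal X$ into finitely many cells on which they are all constant. By the minimax theorem for finite games, some randomized $c$ satisfies $\max_{g\in G}d(c,g)\le\sup_\mu R(\mu)$. Hence $\operatorname{rad}(F_0)\le\sup_\mu R(\mu)+\alpha$. □

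If $P_X$ has no atoms, each cell in this proof can be divided in the proportions prescribed by $c$. In that case deterministic centers give the same radius.

## 3 The Multiclass Case

In this section we bound the gain in terms of $K$ and $D$, show that the bound is tight, and give a version for finite unlabeled samples.

### 3.1 General Bound

The idea is as follows. If $R(\mu)$ is close to $\Delta$, then at most points the prior must be nearly uniform on the labels it uses, and most pairs of classifiers must be nearly $\Delta$ apart. Two classifiers drawn from $\mu$ then agree on a few random points about as rarely as random labelings do. On $D+1$ points this is impossible, because too few labelings are available.

**Lemma 2.** *Let $x_1,\dots,x_{D+1}\in\mathcal X$, and let $T_i\subseteq\mathcal Y$ have size $k_i\ge2$. At most $\prod_ik_i/\min_ik_i$ elements of $\prod_iT_i$ are labelings of these points by members of $F_0$.*

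*Proof.* There is a set $J$ of indices such that no two members of $F_0$ disagree exactly at the indices in $J$. For distinct points this follows from the definition of $D$, and if $x_i$ is repeated we can take $J=\{i\}$. The set $J$ is nonempty, since a classifier agrees with itself.

Identify $T_i$ with the cyclic group of order $k_i$, and let $A$ be the set of labelings being counted. Consider the translates $A+j\mathbf 1_J$ for $0\le j<\min_ik_i$. If two of them intersected, two elements of $A$ would differ exactly on $J$. So they are disjoint, and the claim follows. □

The label distributions are only nearly uniform, and the number of labels in use varies with $x$. We handle both problems by sampling a point together with a level set of its label distribution.

**Theorem 1.** *For every version space and every distribution $P_X$,*
$$\operatorname{rad}(F_0)\le\Big(1-\frac1{4K^D}\Big)\operatorname{diam}(F_0).$$

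*Proof.* Fix a prior $\mu$ with $R=R(\mu)>0$, and let $\gamma=1-R/\Delta$. By Lemma 1 it suffices to show $\gamma\ge K^{-D}/4$. Let $f$ and $g$ be independent draws from $\mu$. Sort the label probabilities at $x$ as $p_1\ge\dots\ge p_K$, and define the following nonnegative functions of $x$:
$$h=p_1-p_2,\qquad a=\sum_{j\ge2}p_j(p_1-p_j),\qquad a'=\sum_{j\ge2}p_j(p_2-p_j).$$
They satisfy
$$a=h(1-p_1)+a',\qquad a'\le(1-h)a,\tag{2}$$
where the inequality holds term by term because $p_1-p_j\le1$. The probability that $f(x)\neq g(x)$ is $1-\sum_jp_j^2=1-p_1+a$. Therefore
$$R+\mathbb Ea=\mathbb E\,d(f,g)\le\Delta,\qquad\text{so}\qquad 0\le\mathbb Ea\le\gamma\Delta.\tag{3}$$

Suppose first that $D=1$. Take a point $x$ at which the support of $\mu$ uses the largest number $k$ of labels. By Lemma 2, the support induces at most $k$ labelings on any pair $(x,x')$, so the label at $x$ determines the classifier. The support thus has at most $K$ members, and $f=g$ with probability at least $1/K$. Now (3) gives $R\le(1-1/K)\Delta$.

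From now on let $D\ge2$ and $t=D+1$. We may assume $\gamma\le1/4$.

*The sampling distribution.* For $0\le u<p_2(x)$, let
$$T(x,u)=\{y:p_x(y)>u\},\qquad k(x,u)=|T(x,u)|\ge2,\qquad\tau(x,u)=1-p_x(T(x,u)).$$
Put $w(x)=\int_0^{p_2}k\,du=1-h$ and $Z=\mathbb Ew$. Note that $Z=R+\mathbb Ep_2>0$. Let $Q$ be the distribution $k(x,u)\,du\,dP_X(x)/Z$ on the pairs $(x,u)$. Then
$$b:=\mathbb E_Q\frac1k=\frac{\mathbb Ep_2}Z=1-\frac RZ\le\frac12,\qquad \xi:=\mathbb E_Q\frac\tau k=\frac{\mathbb Ea'}Z=(1-b)\frac{\mathbb Ea'}R.$$
Since $\tau=0$ when $k=K$, we also have $\mathbb E_Q\tau\le(K-1)\xi$.

Draw $t$ pairs $(x_i,u_i)$ independently from $Q$, and write $T_i,k_i,\tau_i$ for the corresponding values. We estimate from both sides the probability $\pi$ that $f(x_i)=g(x_i)$ for all $i$.

*Lower bound.* Condition on the pairs. The labeling by $f$ falls in $\prod_iT_i$ with some probability $q\ge1-\sum_i\tau_i$, and $q^2\ge2q-1$. By Lemma 2 and the Cauchy–Schwarz inequality, the conditional probability of agreement is at least
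$$q^2\,\frac{\min_ik_i}{\prod_ik_i}\ \ge\ q^2\Big(\prod_i\frac1{k_i}+\frac1{2K^D}\Big)\ \ge\ \Big(1-2\sum_i\tau_i\Big)\Big(\prod_i\frac1{k_i}+\frac1{2K^D}\Big).$$
The first step uses $(k-1)/k\ge1/2$ for the smallest $k_i$, and $k_i\le K$ for the other $D$. Taking expectations,
$$\pi\ge b^t+\frac1{2K^D}-t\xi\Big(2b^D+\frac{K-1}{K^D}\Big).$$
For $D\ge2$ and $b\le1/2$, both $2(1-b)b^D$ and $(K-1)K^{-D}$ are at most $2^{-D}$. The subtracted term is therefore at most $t2^{1-D}\,\mathbb Ea'/R$. Since $t2^{1-D}\le3/2$ and $R\ge3\Delta/4$, we get
$$\pi\ge b^t+\frac1{2K^D}-\frac{2\,\mathbb Ea'}\Delta.\tag{4}$$

*Upper bound.* Let $z=\int_{\{f\ne g\}}w\,dP_X$. Then $0\le z\le\min(\Delta,Z)$ and $\pi=\mathbb E(1-z/Z)^t$. We claim that
$$(1-z/Z)^t\le b^t+1-z/\Delta.$$
For $z\ge R$ the left side is at most $b^t$. For $z<R$ it is at most $(z/R)b^t+1-z/R$ by convexity, and $R\le\Delta$. This proves the claim. By the identity in (2),
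$$\mathbb Ez=\mathbb E[(1-h)(1-p_1+a)]=R+\mathbb E[a'-ha].$$
Hence
$$\pi\le b^t+\gamma+\frac{\mathbb E[ha-a']}\Delta.\tag{5}$$

Comparing (4) and (5), and then using (2) and (3), we obtain
$$\frac1{2K^D}\le\gamma+\frac{\mathbb E[ha+a']}\Delta\le\gamma+\frac{\mathbb Ea}\Delta\le2\gamma.\qquad\square$$

### 3.2 Tightness of the Bound

Neither the base nor the exponent in Theorem 1 can be improved.

**Theorem 2.** *For every prime power $K$ and every $D\ge1$, there is a version space with these parameters whose gain is exactly $K^{-D}$.*

*Proof.* Let $F$ consist of the linear functions from $\mathbb F_K^D$ to $\mathbb F_K$. The disagreement sets are the sets on which a linear function is nonzero. They shatter a basis. They shatter no $D+1$ points, since one of these lies in the span of the others.

Let $P_X$ give mass $1-\alpha$ to the origin and spread the mass $\alpha$ evenly over the other points. If the labeled sample contains only the origin, then $F_0=F$. Any two members are at distance $\alpha(K^D-K^{D-1})/(K^D-1)$. The uniform prior has $R(\mu)=\alpha(1-1/K)$, and no prior has more. By Lemma 1, the ratio of radius to diameter is $1-K^{-D}$. □

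A random labeled sample of size $n$ produces this version space with probability $(1-\alpha)^n$, which is arbitrarily close to one for small $\alpha$.

### 3.3 A Concrete Bound Based on Voting

So far $P_X$ has been treated as known. Suppose now that we have only $2m$ unlabeled points, where $m\ge D$, drawn independently of the labeled sample.

We use the first half to choose a finite set $G\subseteq F_0$ with one member for each labeling of these points. The Natarajan dimension of $F_0$ is at most $D$, because a set shattered in Natarajan's sense is also shattered by the disagreement class. Natarajan's lemma [15] therefore gives $N:=|G|\le(mK^2)^D$.

We then go through the second half $X_1,\dots,X_m$ in order. At step $j$, let $c_j$ be the voting classifier of the prior on $G$ given by
$$\mu_j(g)\propto\exp\Big(\sqrt{\frac{8\ln N}m}\,\sum_{i<j}\mathbb 1[c_i(X_i)\ne g(X_i)]\Big),$$
and let $r_j=\mu_j\{g:g(X_j)\ne c_j(X_j)\}$. The prior thus moves towards the classifiers that the earlier votes have served badly. The output $\hat c$ chooses one of $c_1,\dots,c_m$ uniformly at random.

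**Theorem 3.** *Let*
$$\alpha=\frac2m\Big(D\log_2\frac{2em}D+\log_2\frac8\delta\Big),\qquad\beta=\sqrt{\frac{\ln(4N/\delta)}{2m}}.$$
*For every labeled sample, with probability at least $1-\delta$ over the unlabeled sample,*
$$\epsilon(\hat c)\ \le\ \frac1m\sum_{j=1}^mr_j+2\beta+\alpha\ \le\ \operatorname{rad}(F_0)+3\beta+\alpha.$$

*Proof.* By (1), except with probability $\delta/4$, every member of $F_0$ is within $\alpha$ of $G$. Condition on the first half of the sample. With the learning rate above, exponential weights on $N$ experts have regret at most $\sqrt{(m\ln N)/2}\le m\beta$ for every sequence of payoffs in $[0,1]$ [16, Theorem 2.2]. Thus, for all $g\in G$,
$$\frac1m\sum_j\mathbb 1[c_j(X_j)\ne g(X_j)]\le\frac1m\sum_jr_j+\beta.$$
Given the past, the $j$th indicator has mean $d(c_j,g)$. By the Hoeffding–Azuma inequality and a union bound, except with probability $\delta/4$, the distance $d(\hat c,g)$ exceeds the left side by at most $\beta$ for every $g\in G$. The triangle inequality now gives the first claim.

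Given the past, $r_j$ has mean $R(\mu_j)\le\operatorname{rad}(F_0)$. Another application of Hoeffding–Azuma gives the second claim, except with probability $\delta/4$. □

The middle expression depends only on observed data. By Theorem 1, on the same event it is strictly below the diameter as soon as $3\beta+\alpha<\Delta/(4K^D)$.

## 4 Bounds for the Binary Case

We now take $\mathcal Y=\{\pm1\}$. The parameter $D$ can be a constant multiple of the VC dimension of $F_0$, which matters in an exponent. Moreover, for many classes the gain is not exponentially small at all. Both refinements come from describing the version spaces whose gain is small.

### 4.1 Small Gain Forces Small Correlations

For a distribution $Q$ on $\mathcal X$, write $\rho(f,g)=\mathbb E_{x\sim Q}f(x)g(x)$.

**Lemma 3.** *Let $\mu$ be a prior with $R(\mu)>0$, and let $\eta=\Delta/R(\mu)-1$. There is a distribution $Q$ such that*
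$$\mathbb E_{g\sim\mu}|\rho(f,g)|\le3\eta\quad\text{for all }f\in F_0,\tag{6}$$
$$\mathbb E_{x\sim Q}\big(\mathbb E_{f\sim\mu}\varphi(f)f(x)\big)^2\le2\eta\,\mathbb E_{f\sim\mu}\varphi(f)^2\quad\text{for all }\varphi:F_0\to\mathbb R.\tag{7}$$

*Proof.* Let $\bar f(x)=\mathbb E_{f\sim\mu}f(x)$, so that $R=R(\mu)=\frac12\mathbb E[1-|\bar f|]$. Let $Q$ have density $(1-|\bar f|)/(2R)$ with respect to $P_X$. Any two members of $F_0$ disagree with $Q$-probability at most $\Delta/(2R)$, so $\rho(f,g)\ge-\eta$. Furthermore,
$$\Delta\ge\mathbb E_{f,g\sim\mu}d(f,g)=\tfrac12\mathbb E[1-\bar f^2]=R\,(1+\mathbb E_Q|\bar f|).$$
It follows that $\mathbb E_{g\sim\mu}\rho(f,g)\le\mathbb E_Q|\bar f|\le\eta$ for every $f$.

Thus the symmetric kernel $\rho+\eta$ is nonnegative and has row averages at most $2\eta$. This gives (6). The left side of (7) equals $\mathbb E\,\varphi(f)\varphi(g)\rho(f,g)$, which is at most
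$$\mathbb E\,\varphi(f)\varphi(g)(\rho(f,g)+\eta)\le\mathbb E\,\frac{\varphi(f)^2+\varphi(g)^2}2(\rho(f,g)+\eta)\le2\eta\,\mathbb E\varphi^2.\qquad\square$$

In each application we show that $\eta\ge\eta_0$ for every such prior. Lemma 1 then gives $\operatorname{gain}(F_0)\ge\eta_0/(1+\eta_0)$.

The *statistical query dimension* of $F$ is the largest $N$ for which some distribution $Q$ and some $f_1,\dots,f_N\in F$ satisfy $|\rho(f_i,f_j)|\le1/N$ for all $i\ne j$. Up to a polynomial, it determines the worst-case gain of every class.

**Theorem 4.** *Let $F$ have at least two members, finite VC dimension, and statistical query dimension $N<\infty$. Let $\gamma^*$ be the infimum of $\operatorname{gain}(F_0)$ over all $P_X$ and all subsets $F_0\subseteq F$ of positive diameter. Then*
$$\frac1{7N^2}\le\gamma^*\le\frac3{\sqrt N}.$$

*Proof.* By (6) and Markov's inequality, for each $f$ the set of $g$ with $|\rho(f,g)|>1/(N+1)$ has prior mass at most $3\eta(N+1)$. If $3\eta N(N+1)<1$, we can greedily choose $N+1$ classifiers whose pairwise correlations are at most $1/(N+1)$ in absolute value, a contradiction. So the gain is at least $1/(3N(N+1)+1)\ge1/(7N^2)$.

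For the upper bound we may assume $N\ge2$. Take $F_0=\{f_1,\dots,f_N\}$ and $P_X=Q$ from the definition. Then $\Delta\le(1+1/N)/2$. The uniform prior has $\mathbb E\bar f^2\le2/N$, so $R(\mu)\ge(1-\sqrt{2/N})/2$. The gain is therefore at most $\sqrt{2/N}+1/N\le3/\sqrt N$. □

### 4.2 A Bound Based on the VC Dimension

For $K=2$, the class in Theorem 2 has VC dimension $V=D$ and gain $2^{-V}$. We show that this is the worst case up to a subexponential factor.

The plan is to prove that $V+1$ random points are shattered if $\eta$ is too small. Chebyshev's inequality bounds the probability that a given labeling is missing by about $2^V\eta$, and a union bound over the labelings costs another factor $2^V$. To avoid the second factor, we trace a missing labeling back to one of two causes. The first is a large Fourier coefficient, which does not depend on the labeling. The second is a sequence of unlikely events whose probabilities multiply.

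**Theorem 5.** *If $F_0$ has VC dimension $V$, then for every $P_X$,*
$$\operatorname{gain}(F_0)\ge2^{-V-10\sqrt{(V+1)\log_2(2V+2)}}.$$

*Proof.* Take $\mu$, $\eta$, and $Q$ as in Lemma 3. Let $k=V+1\ge2$, let $r$ be a positive integer to be chosen later, and put
$$\tau=\tfrac12(2k)^{-r},\qquad q=2^{k+1}\eta/\tau^2.$$
Draw $x_1,\dots,x_k$ independently from $Q$. For $y\in\{\pm1\}^k$, $0\le i\le k$, and $S\subseteq\{1,\dots,k\}$, define
$$H_i(f)=\prod_{j\le i}(1+y_jf(x_j)),\qquad\chi_S(f)=\prod_{j\in S}y_jf(x_j),\qquad L_i=\mathbb E_\mu H_i.$$
The function $H_i$ takes only the values $0$ and $2^i$, so $\mathbb E_\mu H_i^2=2^iL_i$. Write $S_{>i}=\{j\in S:j>i\}$. We consider two events.

- **Event A.** Some nonempty $S$ has $|\mathbb E_\mu\chi_S|\ge\tau$. This condition does not depend on $y$.
- **Event B.** There are a labeling $y$ and disjoint sets $S,I\subseteq\{1,\dots,k\}$ with $|I|=r$ such that every $i\in I$ satisfies
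$$L_{i-1}\le2\qquad\text{and}\qquad\big|\mathbb E_{f\sim\mu}\,\chi_{S_{>i}}(f)H_{i-1}(f)f(x_i)\big|\ge\tau.\tag{8}$$

*One of the events always occurs.* Since $k>V$, some labeling $y$ is missing, and for it $L_k=0$. Fix this $y$, and let $\ell$ be the smallest index with $|L_\ell-1|\ge1$. Then $\ell\ge1$, and $L_i\le2$ for $i<\ell$. For $S\subseteq\{i+1,\dots,\ell\}$, let
$$\Phi_i(S)=\mathbb E_\mu[\chi_SH_i]-\mathbb 1[S=\emptyset].$$
We have $|\Phi_\ell(\emptyset)|\ge1$, $\Phi_0(\emptyset)=0$, and
$$\Phi_i(S)=\Phi_{i-1}(S)+\Phi_{i-1}(S\cup\{i\}).\tag{9}$$

Start from $i=\ell$ and $S=\emptyset$, and decrease $i$ one step at a time, each time moving to one of the two terms in (9). Call $i$ a *split* if both terms have absolute value at least $|\Phi_i(S)|/(2k)$. At a split, move to the first term, so that $i$ does not enter $S$. At any other index, move to the term of larger absolute value. Stop after the $r$th split or on reaching $i=0$.

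A split multiplies the absolute value by at least $1/(2k)$. All the other steps together multiply it by at least $(1-1/(2k))^k\ge1/2$. If there are fewer than $r$ splits, we end with $|\Phi_0(S)|\ge\tau$. Then $S\ne\emptyset$, and A occurs. If there are $r$ splits, the second term of (9) has absolute value at least $\tau$ at each of them. Then B occurs, with $I$ the set of splits and $S$ the final set.

*The probability of A.* Fix $S$ and $i\in S$, and condition on all points other than $x_i$. By (7) with $\varphi=\chi_{S\setminus\{i\}}$ and Markov's inequality, $|\mathbb E_\mu\chi_S|\ge\tau$ has probability at most $2\eta/\tau^2$. Summing over $S$ gives $\mathbb P(A)\le q$.

*The probability of B.* Fix $y$, $S$, and $I$. Condition (8) for $i$ involves only the points $x_j$ with $j\le i$ or $j\in S$. In particular, it involves no later point with index in $I$. Reveal the points with indices outside $I$ first, and then those with indices in $I$ in increasing order.

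When $x_i$ is about to be revealed, $L_{i-1}$ and $\varphi=\chi_{S_{>i}}H_{i-1}$ are already determined. If $L_{i-1}\le2$, then $\mathbb E_\mu\varphi^2\le2^k$. By (7) and Markov's inequality, (8) has conditional probability at most $q$. So all $r$ conditions hold with probability at most $q^r$. There are at most $2^k3^k$ triples $(y,S,I)$, whence $\mathbb P(B)\le6^kq^r$.

*Conclusion.* We have shown that $q+6^kq^r\ge1$. This forces $q>\frac12\,8^{-k/r}$, that is,
$$\eta>2^{-k-4-3k/r-2r\log_2(2k)}.$$
Let $W=\sqrt{k\log_2(2k)}$, so that $2\le W\le k$, and take $r=\lceil k/W\rceil\le2k/W$. Then $\eta>2^{-k-4-7W}$. The gain is thus at least $2^{-V-6-7W}\ge2^{-V-10W}$. □

### 4.3 Linear Classifiers

For nonzero $\theta\in\mathbb R^s$, let $f_\theta(x)=+1$ if $\langle\theta,x\rangle\ge0$ and $f_\theta(x)=-1$ otherwise. A version space is now a convex set of parameters, and $d$ is additive along its segments. One might therefore expect Bohnenblust's gain of $1/(s+1)$. The gain is indeed inverse polynomial, but it can be of smaller order than $1/s$.

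**Theorem 6.** *For every $P_X$, every version space of linear classifiers in $\mathbb R^s$ has gain at least $1/(2(s+1)^2+1)$. If $s=7^j$ with $j\ge1$, then some finite labeled sample and some $P_X$ give a version space with gain at most $2\cdot8^{-j}\le2s^{-1.06}$.*

*Proof.* Forster's theorem [10] states that if an $N\times M$ sign matrix $A$ is the sign pattern of a real matrix of rank at most $t$ with no zero entries, then its spectral norm is at least $\sqrt{NM}/t$.

Take $\mu$ and $Q$ as in Lemma 3. Keeping one point from each cell on which the support of $\mu$ is constant, we may assume that $Q$ has finite support. The matrix $A=(f(x))$ then satisfies Forster's hypothesis with $t=s+1$, since adding a small positive constant to all inner products removes the ties.

The best constant that can replace $2\eta$ in (7) is the squared spectral norm of the matrix $(\sqrt{\mu(f)Q(x)}\,f(x))$. For rational weights, repeating rows and columns and applying Forster's theorem shows that this constant is at least $1/t^2$. By continuity the same holds for all weights. Hence $\eta\ge1/(2(s+1)^2)$, which proves the first claim.

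For the example, split $\mathbb F_2^3$ into the four vectors of weight at most one and the four vectors of weight at least two. Let $U$ be the $7$-dimensional space of real functions on $\mathbb F_2^3$ whose sums over the two halves are equal. The vectors in each half add up to $(1,1,1)$, so neither half is an affine plane. Every nonempty set of the form $\{a:a\cdot u=b\}$ therefore meets both halves, and so it is the support of a nonnegative function $v_{u,b}\in U$. If the set is empty, let $v_{u,b}=0$.

For $u=(u_1,\dots,u_j)\in\mathbb F_2^{3j}$, put
$$v_u=\sum_{b_1+\dots+b_j=1}v_{u_1,b_1}\otimes\dots\otimes v_{u_j,b_j}\ \in\ U^{\otimes j}\cong\mathbb R^s,$$
where the $b_i$ are added in $\mathbb F_2$. This function is nonnegative, and its support is $\{a:a\cdot u=1\}$. For each nonzero $a\in\mathbb F_2^{3j}$, let $\theta_a\in U^{\otimes j}$ represent evaluation at $a$, so that $\langle\theta_a,v\rangle=v(a)$ for all $v\in U^{\otimes j}$.

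The cone $C$ generated by the $\theta_a$ is an intersection of finitely many closed halfspaces. Labeling their inner normals by $+1$ gives the version space $F_0=\{f_\theta:\theta\in C\setminus\{0\}\}$. Let $N=8^j$, and let $P_X$ be uniform on the $N-1$ points $-v_u$ with $u\ne0$.

A nonzero parameter $\theta=\sum_a\lambda_a\theta_a$ with $\lambda_a\ge0$ labels $-v_u$ by $+1$ exactly when $a\cdot u=0$ for all $a$ with $\lambda_a>0$. Thus the positive points of every member of $F_0$ are indexed by the nonzero elements of a proper subspace of $\mathbb F_2^{3j}$. Two subspaces of densities $\alpha,\alpha'\le1/2$ intersect in density at least $\alpha\alpha'$. Their symmetric difference has density at most $\alpha+\alpha'-2\alpha\alpha'\le1/2$. Hence $\Delta\le(N/2)/(N-1)$.

On the other hand, the uniform prior on the classifiers $f_{\theta_a}$ has $R(\mu)=(N/2-1)/(N-1)$. The gain is at most $2/N$, and $\log_78>1.06$. □

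Moving most of the mass of $P_X$ to the labeled points rescales all distances by the same factor. As in Section 3.2, the example therefore also arises with high probability from a sufficiently large random labeled sample.

## 5 Future Work

Three quantitative gaps remain. Theorems 1 and 2 differ by a factor of $4$. The proof of Theorem 1 gives the exact value $1/K$ for $D=1$, and we expect the gain to be at least $K^{-D}$ in general. We do not know whether the subexponential factor in Theorem 5 can be replaced by a polynomial or a constant. For linear classifiers, the exponent lies somewhere between $\log_78$ and $2$.

All our results concern the worst distribution. Lemma 3 shows that a small gain requires nearly balanced votes at almost all the points that matter. It would be useful to find conditions on $P_X$ that exclude this and give a gain independent of the dimension. The procedure of Section 3.3 also enumerates a cover of the version space, and it is open whether a comparable center can be computed efficiently for linear classifiers.

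## References

1. Kääriäinen, M.: Generalization error bounds using unlabeled data. In: Proceedings of COLT 2005, LNCS 3559, Springer (2005) 127–142
2. Jung, H.W.E.: Über die kleinste Kugel, die eine räumliche Figur einschliesst. Journal für die reine und angewandte Mathematik **123** (1901) 241–257
3. Bohnenblust, H.F.: Convex regions and projections in Minkowski spaces. Annals of Mathematics **39** (1938) 301–308
4. Dol'nikov, V.L.: Jung's constant in $\ell_1^n$. Matematicheskie Zametki **42** (1987) 519–526
5. Mazumdar, A., Polyanskiy, Y., Saha, B.: On Chebyshev radius of a set in Hamming space and the closest string problem. In: IEEE International Symposium on Information Theory (2013)
6. Balsubramani, A., Freund, Y.: Optimally combining classifiers using unlabeled data. In: Proceedings of COLT (2015)
7. Gottlieb, L.A., Kontorovich, A., Mossel, E.: VC bounds on the cardinality of nearly orthogonal function classes. Discrete Mathematics **312** (2012) 1766–1775
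8. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory, Series A **69** (1995) 217–232
9. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: Proceedings of STOC (1994) 253–262
10. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences **65** (2002) 612–625
11. Sherstov, A.A.: Halfspace matrices. Computational Complexity **17** (2008) 149–178
12. Alon, N., Moran, S., Yehudayoff, A.: Sign rank versus VC dimension. In: Proceedings of COLT (2016). arXiv:1503.07648
13. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games and Economic Behavior **29** (1999) 79–103
14. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM **36** (1989) 929–965
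15. Natarajan, B.K.: On learning sets and functions. Machine Learning **4** (1989) 67–97
16. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
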